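# Phase Coexistence and the Limits of Rare Event Lower Bounds for Minimum Hellinger Distance Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** The large deviation bounds of Vidyashankar and Collamore for minimum Hellinger distance estimators were shown to match only when a limiting cumulant generating function is differentiable. We determine when this differentiability can be guaranteed. Let the data have dimension $k$ and the parameter dimension $d$, let the kernel be continuous with compact support, and let the bandwidth satisfy $b_n\to0$ and $nb_n^k\to\lambda\in(0,\infty]$. Consider smooth models whose true density is continuous and positive on its support, a finite union of cubes. We show that the generating function is differentiable in every such model if and only if either $\lambda=\infty$ and $d=1$, or $\lambda<\infty$ and $k=1$. For $\lambda=\infty$, we give a correctly specified two-parameter model in which the lower bound equals $-\infty$ for events whose true exponent is finite. For $\lambda<\infty$ and $k\ge2$, we construct a one-parameter model in which the lower bound formula is not sharp. The latter construction uses a liquid–vapor transition for the Hellinger affinity, and the displacement of this transition from its mean-field location.

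**Keywords:** Hellinger distance; large deviations; critical bandwidth; phase transition

## 1. Introduction

Minimum Hellinger distance estimation, introduced by Beran [1], fits a parametric family to a nonparametric density estimate. Its rare event probabilities were studied by Vidyashankar and Collamore [2], whose upper and lower bounds can differ when a certain convex function is not differentiable. The natural way to improve their results would be to prove that this function is always differentiable. In this article we determine how far that program can go.

Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^k$ with density $g$. Let $\{f_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^d$, be a family of densities, and put $s_\theta=f_\theta^{1/2}$. The minimum Hellinger distance estimator (MHDE) $\hat\theta_n$ is a measurable maximizer of the affinity
$$\mathscr A_n(\theta)=\int s_\theta\,g_n^{1/2}\,dx,\qquad g_n(x)=\frac1{nb_n^k}\sum_{i=1}^nK\Big(\frac{x-X_i}{b_n}\Big).$$
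The convex function in question is
$$\Lambda_\theta(\alpha)=\lim_{n\to\infty}\frac1n\log\mathbf E_g\exp\{n\langle\alpha,\nabla\mathscr A_n(\theta)\rangle\},\qquad\alpha\in\mathbb R^d.\tag{1}$$
We write $\Lambda_\theta^*$ for its convex conjugate and $\mathfrak R_\theta$ for the set of its gradients at points of differentiability.

### 1.1. The Known Bounds

The setting of [2] is $k=1$ and $nb_n\to\infty$, where $g_n$ satisfies a large deviation principle (LDP) in the weak topology of $L_1$; cf. [3]. The upper bound in [2] has rate $\Lambda_\theta^*(0)$. For $d=1$, the lower bound for $\mathbf P_g(\hat\theta_n>\theta)$ has rate
$$I(\theta)=\inf\{\Lambda_\theta^*(x):x\in\mathfrak R_\theta,\ x\ge0\}.\tag{2}$$
For general $d$ and open $G$, the lower bound for $\mathbf P_g(\hat\theta_n\in G)$ has rate $\inf_GI_G$, where, for a constant $b>0$,
$$I_G(\theta)=\inf\{\Lambda_\theta^*(x):x\in\mathfrak R_\theta,\ \|x\|<b\operatorname{dist}(\theta,\Theta\setminus G)\}.\tag{3}$$
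No nondifferentiable example is given in [2], and Remark 3 there leaves open whether (3) is always nontrivial.

We settle the differentiability question for the compactly supported models of Section 2. We include the boundary case of the bandwidth condition, in which $nb_n^k$ has a finite positive limit. When $nb_n^k\to\infty$, the answer depends only on the dimension of the *parameter*. In the boundary case it depends only on the dimension of the *data*.

### 1.2. The Affinity as a Particle System

The exponential tilt in (1) makes the observations attract one another wherever $\langle\alpha,\nabla s_\theta\rangle<0$. At a critical strength, a dense phase and an almost empty phase have the same cost, and mass can be moved freely between places where this happens. This need not produce a corner in $\Lambda_\theta$, because the total mass is fixed. For a scalar parameter, one needs two such places at which mass is converted into $\nabla\mathscr A_n$ at different rates. A scale invariance excludes this when $nb_n^k\to\infty$. We show that Poisson fluctuations break the invariance in the boundary case.

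For this we must prove a first-order transition for a continuum system of finite range. Such transitions are known for the Widom–Rowlinson model [4], a Kac model with four-body repulsion [5], saturated interactions [6,7], and a reflection positive box model [8]; see also [9] for a potential of infinite range. These results do not cover the square-root interaction, which does not saturate and has infinite slope at zero density.

We use coarse graining as in [10], and the torus approach of [11,12]. The role of the chessboard estimate is played by the FKG inequality [13] together with Shearer's averaging argument [14]. Our block decomposition is of the kind used for nearly additive functionals [15], and the transfer operator argument for $k=1$ goes back to van Hove [16].

## 2. Notation, Assumptions, and Main Results

**Hypothesis 1.** *$K$ is a continuous probability density supported in $[-\frac12,\frac12]^k$. Moreover, $b_n\to0$ and $\lambda_n:=nb_n^k\to\lambda\in(0,\infty]$.*

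**Hypothesis 2.** *The support $S$ of $g$ is a finite union of disjoint closed axis-parallel cubes, and $g$ is continuous and positive on $S$.*

**Hypothesis 3.** *$\Theta$ is compact and convex with nonempty interior, each $f_\theta$ is a density on $S$, and $s_\theta(x)$ and $\nabla s_\theta(x)$ are continuous on $\Theta\times S$.*

Any continuous compactly supported kernel can be rescaled to satisfy Hypothesis 1. We do not restrict the density estimates to an equicontinuous class, as is done in [2], and we use no result of that paper.

Let $\omega$ be a Poisson process of intensity $\lambda<\infty$ on the torus $\mathbb T=(\mathbb R/\ell\mathbb Z)^k$, $\ell\ge3$, with expectation $\mathbf E$. Define
$$\rho(x)=\frac1\lambda\sum_{y\in\omega}K(x-y),\qquad \Psi_{\lambda,\ell}(u,a)=1+\frac1{\lambda\ell^k}\log\mathbf E\exp\Big\{\lambda\int_{\mathbb T}(u\rho+a\sqrt\rho)\Big\}.$$
With $H(v)=v\log v-v+1$, also set
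$$\Psi_\infty(u,a)=1+\max_{v\ge0}\{uv+a\sqrt v-H(v)\}.$$

**Proposition 1.** *Let $K$ be as in Hypothesis 1. As $\ell\to\infty$, $\Psi_{\lambda,\ell}$ converges to a finite convex function $\Psi_\lambda$, uniformly in $\lambda\in(0,\infty)$ and locally uniformly in $(u,a)$. The map $\lambda\mapsto\Psi_\lambda$ is continuous on $(0,\infty]$ for locally uniform convergence. If $k=1$ and $\lambda<\infty$, then $\Psi_\lambda$ is real analytic.*

**Theorem 1.** *Under Hypotheses 1–3, the limit (1) exists and equals $\min_{h\in\mathbb R}J(h,\alpha)$, where*
$$J(h,\alpha)=\int_S\Psi_\lambda\big(h+\log g,\langle\alpha,\nabla s_\theta\rangle\big)\,dx-h-1.\tag{4}$$
*Moreover, $\nabla\mathscr A_n(\theta)$ satisfies the LDP with good rate function $\Lambda_\theta^*$.*

No differentiability is assumed here, so corners of $\Lambda_\theta$ correspond to affine pieces of the true rate function of the gradient. Our main result says when they can occur.

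**Theorem 2.** *Fix $k,d\ge1$, and fix $K$ and $\{b_n\}$ satisfying Hypothesis 1. The following are equivalent:*

(i) *$\Lambda_\theta$ is differentiable on $\mathbb R^d$ for every $\theta$ in every model satisfying Hypotheses 2 and 3;*

(ii) *either $\lambda=\infty$ and $d=1$, or $\lambda<\infty$ and $k=1$.*

**Remark 1.** In case (ii) with $d=1$, we have $I(\theta)=\Lambda_\theta^*(0)$ whenever $\Lambda_\theta$ attains its minimum at some $\alpha\ge0$. In particular, under our hypotheses, nondifferentiability never separates the scalar bounds in the regime of [2].

The next two theorems show that, in the remaining cases, corners can occur exactly where they damage (2) and (3).

**Theorem 3.** *Assume Hypothesis 1 with $\lambda=\infty$. Let $S$ consist of three disjoint cubes of volume $1/3$, and let $s_\theta$ take on them the values*
$$\theta_1,\qquad\theta_2,\qquad(3-\theta_1^2-\theta_2^2)^{1/2},\qquad\theta\in\Theta=[\tfrac1{10},\tfrac65]^2.$$
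*Let $g=f_{(1,1)}$. For every $\theta\in[\frac15,\frac25]^2$, the set $\mathfrak R_\theta$ contains no $x$ with $\|x\|\le1/30$. Hence $I_G\equiv\infty$ on every nonempty open $G\subset[\frac15,\frac25]^2$ of sufficiently small diameter, although*
$$\liminf_{n\to\infty}\frac1n\log\mathbf P_g(\hat\theta_n\in G)\ge-\log3.$$

**Theorem 4.** *Assume Hypothesis 1 with $\lambda<\infty$ and $k\ge2$. There is a model with $d=1$, possibly misspecified and satisfying Hypotheses 2 and 3, in which $\Lambda_0$ is not differentiable at its minimum point and*
$$\lim_{n\to\infty}\frac1n\log\mathbf P_g(\hat\theta_n>0)=-\Lambda_0^*(0),\qquad0<\Lambda_0^*(0)<I(0).$$

Theorem 4 rests on the following transition. The strict inequality $t_\lambda>1$ is essential.

**Proposition 2.** *Let $k\ge2$ and let $K$ be as in Hypothesis 1. For all sufficiently large finite $\lambda$, there are $t_\lambda\ge1+1/(10\lambda)$ and subgradients $(q^\pm_\lambda,y^\pm_\lambda)$ of $\Psi_\lambda$ at $(t_\lambda,-2t_\lambda)$ such that, as $\lambda\to\infty$,*
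$$t_\lambda\to1,\qquad(q^+_\lambda,y^+_\lambda)\to(1,1),\qquad(q^-_\lambda,y^-_\lambda)\to(0,0).$$

## 3. Proofs

Distances in the sample space are taken in the maximum norm, and $D^j$ is the $j$-neighborhood of $D$. We write $|D|$ for volume and $|\omega|$ for the number of points. When $\ell$ is an integer, a *region* is a union of unit grid cubes of $\mathbb T$, up to null sets. The field generated by $\omega\cap D$ is denoted by $\rho_D$. Jensen's inequality gives
$$\int_{\mathbb T}H(K*p)\le\int_{\mathbb T}H(p),\qquad p\ge0.\tag{5}$$

**Lemma 1.** *Let $D$ be a region and $\Phi(f)=\int_{D^1}\phi(x,f(x))\,dx$. Suppose that $\phi(\cdot,0)$ is bounded and $|\phi(x,v)-\phi(x,v')|\le M(|v-v'|+|v-v'|^{1/2})$. Then, as $\lambda\to\infty$,*
$$\frac1\lambda\log\mathbf Ee^{\lambda\Phi(\rho_D)}\le\Sigma+o(1)|D|,\qquad\Sigma=\sup_p\Big\{\Phi(K*p)-\int_DH(p)\Big\}.$$
*The supremum is over bounded $p\ge0$ vanishing off $D$, and the $o(1)$ depends only on $M$ and $K$.*

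**Proof.** Divide $D$ into cells of side $1/m$. Let $p$ equal $N_i/\nu$ on cell $i$, where $N_i$ is its number of points and $\nu=\lambda m^{-k}$. Put $R=\int_DH(p)$.

By continuity of translation in $L_1$, $\|\rho_D-K*p\|_1\le\kappa_m\int p$ with $\kappa_m\to0$. Also $|D^1|\le3^k|D|$, and $cv\le H(v)+e^c$ for all $c$. Given $\epsilon\in(0,1)$, the Cauchy–Schwarz inequality therefore allows us to fix $m=m(\epsilon,M,K)$ with
$$\Phi(\rho_D)\le\Phi(K*p)+\epsilon(R/4+|D|).$$
By definition, $\Phi(K*p)\le\Sigma+R$. Comparison with $\Phi(0)\le\Sigma+|D|$ also gives $\Phi(K*p)\le\Sigma+R/2+C|D|$, with $C=C(M,k)$. Averaging these two bounds with weights $1-\epsilon$ and $\epsilon$ yields
$$\Phi(\rho_D)\le\Sigma+(1-\epsilon/4)R+(C+1)\epsilon|D|.$$
Chernoff's bound gives $\mathbf P(\nu H(N_i/\nu)\ge z)\le2e^{-z}$. Hence $\mathbf Ee^{\lambda(1-\epsilon/4)R}\le(8/\epsilon)^{m^k|D|}$, and the lemma follows. □

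**Proof of Proposition 1.** The empty configuration and the inequality $|a|\sqrt\rho\le\rho+a^2/4$ give
$$\max\{0,e^{u-1}-a^2/4\}\le\Psi_{\lambda,\ell}(u,a)\le e^{u+1}+a^2/4.\tag{6}$$
These convex functions are thus locally Lipschitz, uniformly in $\lambda$ and $\ell$.

Cut a torus of side $m\ell$ into cubes of side $\ell$, and wrap the kernel of each point periodically in its own cube. The resulting field $\tilde\rho$ has the same integral as $\rho$, and differs from it on a fraction at most $k/\ell$ of the volume. By Cauchy–Schwarz,
$$\int|\sqrt\rho-\sqrt{\tilde\rho}|\le\sqrt{k/\ell}\int(1+\rho).\tag{7}$$
The cubes are independent, so $|\Psi_{\lambda,m\ell}-\Psi_{\lambda,\ell}|\le C\ell^{-1/2}$ on compact sets. Consequently $|\Psi_{\lambda,\ell}-\Psi_{\lambda,\ell'}|\le C(\ell^{-1/2}+\ell'^{-1/2})$ when $\ell/\ell'$ is rational, and then for all $\ell,\ell'$ by continuity. This proves the convergence.

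The definition gives
$$\lambda\Psi_\lambda(u,a)=\Psi_1(u+\log\lambda,a\sqrt\lambda),\tag{8}$$
and hence continuity on $(0,\infty)$. Now fix an integer $\ell$ and let $\lambda\to\infty$. Lemma 1 and (5) give $\limsup\Psi_{\lambda,\ell}\le\Psi_\infty$. For the reverse inequality, change the intensity to $\lambda v$ and apply Jensen's inequality. The entropy cost is $\lambda\ell^kH(v)$, and $\rho(0)\to v$ in mean under the new law.

Finally, let $k=1$ and $\lambda<\infty$. On $[\frac12,\frac32]$, the field depends only on the configurations $\omega_0,\omega_1$ in $[0,1)$ and $[1,2)$. For integer $\ell$, the expectation defining $\Psi_{\lambda,\ell}$ is therefore $\operatorname{tr}\mathcal T^\ell$, where $\mathcal T$ acts on $L_2$ of the Poisson law on a unit interval, with kernel
$$\exp\Big\{u|\omega_1|+\lambda a\int_{1/2}^{3/2}\sqrt\rho\Big\}.$$
This kernel is bounded by $e^{C(|\omega_0|+|\omega_1|)}$, locally uniformly in $(u,a)\in\mathbb C^2$. It thus defines an entire family of Hilbert–Schmidt operators.

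For real $(u,a)$ the kernel is strictly positive. By Jentzsch's theorem ([17], Theorem V.6.6), the spectral radius $\varrho$ is a positive, algebraically simple eigenvalue exceeding all others in modulus. Hence $\Psi_\lambda=1+\lambda^{-1}\log\varrho$, and an isolated simple eigenvalue is analytic in $(u,a)$. □

**Proof of Theorem 1.** By (6), $\Lambda:=\min_hJ(h,\cdot)$ is well defined, finite, and convex.

Divide each cube of $S$ into $m_n^k$ equal cubes $C_i$, where $m_n\to\infty$ and $m_nb_n\to0$. Replace $g$ and $\nabla s_\theta$ by their averages $g_i$ and $r_i$ on $C_i$. The replacement of $g$ changes all probabilities by factors $e^{o(n)}$.

For a finite configuration $\pi\subset S$, let $\tilde g$ be its kernel sum, normalized by $nb_n^k$ and wrapped in each $C_i$. Put $Y(\pi)=\sum_ir_i\int_{C_i}\sqrt{\tilde g}$. As in (7), $Y(\{X_1,\dots,X_n\})-\nabla\mathscr A_n(\theta)\to0$ uniformly over samples. Adding or deleting $j$ points changes $Y$ by $O(\sqrt{j/n})$.

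Let $\Pi=\{X_1,\dots,X_N\}$, where $N$ is an independent Poisson variable with mean $n$. Let $\ell_i$ be the side of $C_i$ divided by $b_n$. Independence and rescaling give
$$J_n(h,\alpha):=\frac1n\log\mathbf Ee^{h(N-n)+n\langle\alpha,Y(\Pi)\rangle}=\sum_i|C_i|\Psi_{\lambda_n,\ell_i}(h+\log g_i,\langle\alpha,r_i\rangle)-h-1.$$
By Proposition 1, $J_n\to J$ locally uniformly. Since $\mathbf P(N=n)=e^{-o(n)}$, the limit superior in (1) is at most $\Lambda$. The variables $\nabla\mathscr A_n(\theta)$ are uniformly bounded, so Chernoff's bound gives the LDP upper bound with rate $\Lambda^*$.

For the lower bound, fix $x$ with $\Lambda^*(x)<\infty$ and fix $\epsilon>0$. Let $w_n=(h_n,\alpha_n)$ minimize $J_n(w)-\langle\alpha,x\rangle+\epsilon\|w\|^2$ over $w=(h,\alpha)$. Then $w_n$ converges to the unique minimizer $w_\infty$ of the corresponding expression with $J$. Since $J(0,0)=0$ and $J-\langle\alpha,x\rangle\ge-\Lambda^*(x)$, we have $\epsilon\|w_\infty\|^2\le\Lambda^*(x)$.

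Tilt the law of $\Pi$ by $w_n$. The vector $Z_n=(N/n-1,Y(\Pi)-x)$ then has mean $-2\epsilon w_n$. The cubes remain independent, and $C_i$ contributes $O(|C_i|+N_i/n)$ to $Z_n$, where $N_i=|\Pi\cap C_i|$. By (6), the tilted mean of $e^{N_i}$ is at most $e^{Cn|C_i|}$. As $n|C_i|\to\infty$, the variance of $Z_n$ is $O(\sum|C_i|^2)=o(1)$.

Undoing the tilt, for a suitable sequence $\delta_n\to0$ we get
$$\frac1n\log\mathbf P(\|Z_n+2\epsilon w_n\|\le\delta_n)\ge J_n(w_n)-\langle\alpha_n,x\rangle+2\epsilon\|w_n\|^2-o(1)\ge-\Lambda^*(x)-o(1).$$
On this event $\|Z_n\|\le2\sqrt{\epsilon\Lambda^*(x)}+o(1)$, so $\|\nabla\mathscr A_n(\theta)-x\|\le C\epsilon^{1/4}+o(1)$ with $C$ independent of $\epsilon$. This proves the LDP. Varadhan's lemma ([18], Theorem 4.3.1) identifies (1) as $\Lambda^{**}=\Lambda$. □

We record two facts about subgradients. First, put $c=e^{(u-1)/2}$ and substitute $v=c^2w^2$ to obtain
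$$\Psi_\infty(u,a)=c^2\max_{w\ge0}\{(a/c+2)w-2wH(w)\}.$$
The subdifferential is the convex hull of the points $(v,\sqrt v)$ with $v$ a maximizer. Thus
$$\partial\Psi_\infty(u,a)=\begin{cases}\{(0,0)\},&a<-2c,\\ \{(cy,y):0\le y\le c\},&a=-2c,\\ \{(c^2w^2,cw)\},&a>-2c,\end{cases}\tag{9}$$
where in the last line $w$ is the unique solution in $(1,\infty)$ of $4w\log w-2w=a/c$.

Second, suppose that $g$ and $\nabla s_\theta$ take constant values $g_j$ and $r_j$ on the cubes of $S$, whose volumes are $v_j$. We have $x\in\partial\Lambda_\theta(\alpha)$ if and only if $(0,x)\in\partial J(h,\alpha)$ for some $h$. By the sum and chain rules ([19], Theorems 23.8 and 23.9), this means that there exist $h$ and $(q_j,y_j)$ with
$$(q_j,y_j)\in\partial\Psi_\lambda(h+\log g_j,\langle\alpha,r_j\rangle),\qquad\sum v_jq_j=1,\qquad\sum v_jy_jr_j=x.\tag{10}$$

**Proof of Theorem 2: Sufficiency.** A finite convex function is differentiable wherever a differentiable function touches it from above. Fix $\alpha$ and a minimizer $h$ of $J(\cdot,\alpha)$. If $\lambda<\infty$ and $k=1$, then $J(h,\cdot)$ is such a function by Proposition 1.

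Let $\lambda=\infty$ and $d=1$. For $z>0$ we have $\Psi_\infty(u+2\log z,za)=z^2\Psi_\infty(u,a)$, whence
$$\Lambda_\theta(z\alpha)\le z^2\{J(h,\alpha)+h+1\}-h-2\log z-1,$$
with equality at $z=1$. This settles $\alpha\ne0$. At $\alpha=0$, use $J(0,\cdot)$, which is differentiable there by (9). □

**Proof of Theorem 3.** Fix $\theta\in[\frac15,\frac25]^2$, and put $\beta_j=\theta_j(3-\theta_1^2-\theta_2^2)^{-1/2}\in[\frac19,\frac14]$. Then $r_1=(1,0)$, $r_2=(0,1)$, and $r_3=-(\beta_1,\beta_2)$.

Suppose that $x\in\partial\Lambda_\theta(\alpha)$ and $\|x\|\le1/30$. Take $h,q_j,y_j$ from (10), and put $c=e^{(h-1)/2}$ and $a_j=\langle\alpha,r_j\rangle$. Since $a_3=-\beta_1a_1-\beta_2a_2$, some $a_j$ is nonnegative. By (9), $\max y_j>c$ and $q_j=y_j\max(y_j,c)$. As $\sum q_j=3$, it follows that $\max y_j\ge1$.

Also $|y_j-\beta_jy_3|\le1/10$ for $j=1,2$. Therefore $y_3\ge1$ and $0<y_1,y_2<y_3/2$. Positivity forces $a_1,a_2\ge-2c$, so $a_3\le c$. Since $8\log2-4>1$, (9) gives $y_3<2c$.

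Thus $0<y_1,y_2<c$, and the first two cubes are in the middle case of (9). For small $\epsilon$, we may replace $(y_1,y_2)$ by $(y_1+\epsilon,y_2-\epsilon)$ without changing $\sum q_j$. This gives a second subgradient at $\alpha$, so $x\notin\mathfrak R_\theta$.

For the last assertion, take $\theta\in G$. Since $f_\theta\le3g$, we have $\mathbf P_g(\hat\theta_n\in G)\ge3^{-n}\mathbf P_{f_\theta}(\hat\theta_n\in G)$. The latter probability tends to one, because $g_n$ is $L_1$-consistent when $b_n\to0$ and $nb_n^k\to\infty$ [20], and the family is compact and identifiable. □

We turn to Proposition 2. Put
$$U(v)=(\sqrt v-1)^2,\qquad U_+=U1_{[1,\infty)},\qquad U_-=U1_{[0,1]},\qquad V(v)=\min(\sqrt v,1)\,U(v).$$
The functions $U_\pm$ are convex and monotone. We have $H(v)-U(v)=2\sqrt v\,H(\sqrt v)\ge V(v)$, because $H(w)\ge(w-1)^2/(2\max(1,w))$. Hence, for $t\in[\frac12,\frac32]$,
$$tU+V/2-H\le(t-1)_+,\qquad2U_+\le H.\tag{11}$$
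Write $U[D]=\int_DU(\rho)$, and similarly for $U_\pm$ and $V$. For such $t$ and integer $\ell$, define
$$Z=\mathbf Ee^{\lambda tU[\mathbb T]},\qquad\zeta=\frac{\log Z}{|\mathbb T|}\ge0,\qquad d\mathbf Q=Z^{-1}e^{\lambda tU[\mathbb T]}d\mathbf P.$$
We use $\mathbf Q$ also for expectation. The next lemma bounds the weight of either phase on a region of arbitrary shape, with no error proportional to its volume.

**Lemma 2.** *For all regions $A,B,D$,*
$$\mathbf Q(\omega\cap D=\emptyset)\le\exp\{-(\zeta-\lambda(t-1))|D|\},\tag{12}$$
$$\log\mathbf E\exp\Big\{\lambda t\int_{\mathbb T}(U(\rho_B)-1)\Big\}\le(\zeta-\lambda t)|B|,\tag{13}$$
$$\log\mathbf Ee^{\lambda tU[A]}\le\zeta|A|+o(\lambda)|A^1\setminus A|,\tag{14}$$
*where $o(\lambda)$ is uniform in $t$, $\ell$, and $A$.*

**Proof.** Let $F$ be a translation invariant function of regions which is supermodular; that is, $F(A\cup A')+F(A\cap A')\ge F(A)+F(A')$. Then
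$$F(A)\le\tau F(\mathbb T)+(1-\tau)F(\emptyset),\qquad\tau=|A|/|\mathbb T|.\tag{15}$$
Indeed, number the unit cubes and let $[i]$ be the union of the first $i$. Telescoping and supermodularity give $F(A)-F(\emptyset)\le\sum_{i\in A}\{F([i])-F([i-1])\}$. Averaging over the translates of $A$ yields (15).

The FKG inequality [13] states that if a law has density $f>0$ with respect to a Poisson process, and $f(\omega\cup\{y\})/f(\omega)$ increases with $\omega$, then any two increasing functions, or any two decreasing functions, are positively correlated. This applies when $\log f=\int\phi(x,\rho(x))\,dx$ with $\phi(x,\cdot)$ convex, also after conditioning a region to be empty. Applying it under the law associated with $A\cap A'$ shows that the following functions are supermodular:
$$F_0(A)=\log\mathbf Q(\omega\cap A=\emptyset),\quad F_1(A)=\log\mathbf Ee^{\lambda t(U_-[A]+U_+[\mathbb T])},\quad F_2(A)=\log\mathbf Ee^{\lambda tU_+[A]}.$$

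Since $F_0(\mathbb T)=(\lambda(t-1)-\zeta)|\mathbb T|$, (15) gives (12). With $D=\mathbb T\setminus B$, the left side of (13) equals $F_0(D)+(\zeta-\lambda t)|\mathbb T|+\lambda|D|$, so (13) follows.

For (14), Lemma 1, (5), and (11) give $\log\mathbf Ee^{2\lambda U_+[\mathbb T]}=o(\lambda)|\mathbb T|$. By convexity in $t$ and translation invariance, $U_+(\rho(x))$ has mean $o(1)$ under the law tilted by $e^{\lambda tU_+[\mathbb T]}$.

Put $A'=\mathbb T\setminus A^1$. The fields on $A$ and $A'$ are independent under $\mathbf P$. Jensen's inequality under the tilted law therefore gives
$$F_2(A)+F_2(A')=F_2(A\cup A')\ge F_2(\mathbb T)-o(\lambda)|A^1\setminus A|.$$
By (15), $F_2(A)\le\tau F_2(\mathbb T)$, and so $F_2(A')\ge(1-\tau)F_2(\mathbb T)-o(\lambda)|A^1\setminus A|$. On the other hand, independence, $U_+\ge0$, and (15) yield
$$\log\mathbf Ee^{\lambda tU[A]}+F_2(A')\le F_1(A)\le\zeta|A|+(1-\tau)F_2(\mathbb T).$$
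Subtracting proves (14). □

Set $\eta=1/400$. There is $\epsilon_0=\epsilon_0(K)\in(0,1)$ such that
$$\rho(x)=\eta\quad\Longrightarrow\quad V[x+[-2,2]^k]>\epsilon_0.\tag{16}$$
To see this, suppose the integral is at most one. Since $v\le2V(v)+4$, at most $C\lambda$ points lie within $3/2$ of $x$. Uniform continuity of $K$ then keeps $\rho$ in $[\eta/2,2\eta]$ on a cube of fixed size around $x$.

Put $c_1=2^{-k-2}\epsilon_0$, and fix an even $L\ge6$ with $30\cdot3^k\epsilon_0\le c_1(L/2-1)$. Take $\ell=NL$ with $N$ large, and tile $\mathbb T$ by closed *blocks* of side $L$. Two blocks are adjacent if they intersect.

A block is *good* if the integral of $V(\rho)$ over its $2$-neighborhood is at most $\epsilon_0$, and *bad* otherwise. By (16), a good block has either $\rho>\eta$ throughout (type 1) or $\rho<\eta$ throughout (type 0). Adjacent good blocks have the same type, and
$$U(\rho)\le20V(\rho)\ \text{ on type 1},\qquad\sqrt\rho\le20V(\rho)\ \text{ on type 0}.\tag{17}$$

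A *cluster* is a connected component of bad blocks. A nonempty union $\Gamma$ of clusters is a *contour* if the blocks outside $\Gamma$ can be colored 0 or 1 so that adjacent ones have the same color and every neighbor of $\Gamma$ is colored by its type.

**Lemma 3.** *If $\lambda$ is large and $|t-1|$ is small, depending only on $K$, then any given set $\Gamma$ of $m$ blocks is a contour with $\mathbf Q$-probability at most $e^{-c_1\lambda m/4}$.*

**Proof.** Let $\delta(x)$ be the distance from $x$ to $\Gamma$. If $\Gamma$ is a contour, its at most $3^km$ neighbors are good. By the choice of $L$, one of the layers $W=\{j-1<\delta\le j+1\}$, $j=3,5,\dots,L-1$, satisfies $30V[W]\le c_1m$.

There are at most $L2^{3^km}$ choices of $j$ and of the coloring. Fix one, and call the corresponding event $\mathscr E$. Let $T_i$ be the union of the blocks of color $i$, and set
$$D^-=\{\delta\le j-1\},\qquad D=\{\delta\le j\},\qquad W_i=W\cap T_i,$$
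$$A=T_1\cap\{\delta>j+1\},\qquad B=T_0\cap\{\delta>j\},\qquad B'=T_0\cap\{\delta>j+1\}.$$
A cube which misses $\Gamma$ lies in a single $T_i$. Thus $\rho=\rho_D$ on $D^-$, $\rho=\rho_D+\rho_B$ on $W_0$, and $\rho=\rho_B$ on $B'$. Also $\rho_B$ vanishes off $W_0\cup B'$, and $A^1\setminus A\subset W_1$.

On $W_0$ we use the inequality
$$U(v+v')\le U(v)+U(v')-1+\sqrt{v+v'},$$
which holds because $2(\sqrt2-1)<1$. On $\mathscr E$, (17) gives $tU[W_1]+t\int_{W_0}\sqrt\rho\le c_1m$. Moreover, $V[D^-]\ge2^{-k}\epsilon_0m=4c_1m$, since the blocks of $\Gamma$ are bad. Therefore, on $\mathscr E$,
$$tU[\mathbb T]\le tU[A]+t\int_{\mathbb T}(U(\rho_B)-1)+\Phi(\rho_D)+t|B'|-c_1m,\tag{18}$$
where
$$\Phi(f)=t\int_{D^-\cup W_0}U(f)+\frac12\int_{D^-}V(f).$$
The three random terms on the right of (18) depend on the points in $T_1\setminus D$, $B$, and $D$, respectively. They are independent under $\mathbf P$.

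To apply Lemma 1 to $\Phi$, extend a profile $p$ on $D$ by $1$ on $T_1\setminus D$ and by $0$ on $B$. Applying (5) to this extension gives
$$\int_DH(p)+|B|\ge\int_{D^-\cup W_0}H(K*p)+|B'|.$$
By (11), $\Sigma\le|t-1||D^1|+|B\setminus B'|$.

Now combine (18), Lemma 1, (13), and (14). The terms containing $\zeta$ sum to $\zeta(|A|+|B|-|\mathbb T|)\le0$. Since $B\setminus B'\subset D^1$ and $|D^1|\le(3L)^km$, we obtain
$$\lambda^{-1}\log\mathbf Q(\mathscr E)\le(2|t-1|+o(1))(3L)^km-c_1m\le-c_1m/2.$$
Summing over the choices completes the proof. □

**Lemma 4.** *Let $k\ge2$. There is $c_2>0$ such that, for large $\lambda$, small $|t-1|$, and all large $N$, there is a random variable $\chi\in\{0,1\}$ for which each given block is good and of type $\chi$ with $\mathbf Q$-probability at least $1-e^{-c_2\lambda}$.*

**Proof.** Call a cluster *small* if it lies in a box with at most $N/2$ blocks per side, and *large* otherwise. Let $\Gamma_i$ be the small clusters and $R_i$ their smallest enclosing boxes. Let $\sigma$ be the type on good blocks and $0$ on bad blocks. We add modulo 2.

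Assign to each edge of the adjacency graph touching $\Gamma_i$ the increment of $\sigma$, and to every other edge zero. These values sum to zero around each triangle, because adjacent good blocks agree. The cycles of the graph are generated by triangles and $k$ coordinate loops. As $k\ge2$, these loops can be chosen to avoid $R_i$.

The assigned values are therefore the increments of a function $\sigma_i$, which we normalize to vanish on the connected complement of $R_i$. On $\Gamma_i$ and its neighbors, $\sigma+\sigma_i$ is constant. Hence $\Gamma_i$ is a contour.

Let $\Gamma_*$ be the union of the large clusters. The function $\sigma_*=\sigma+\sum_i\sigma_i$ changes only across edges touching $\Gamma_*$. Each $\sigma_i$ is constant on a large cluster together with its neighbors, and this constant is zero because the cluster is not contained in $R_i$. So $\Gamma_*$, if nonempty, is also a contour.

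At most $C^m$ connected sets of $m$ blocks contain a given block, and a large cluster has at least $N/2$ blocks. By Lemma 3,
$$\mathbf Q(\Gamma_*\ne\emptyset)\le\exp\Big\{N^k\sum_{m\ge N/2}C^me^{-c_1\lambda m/4}\Big\}-1\longrightarrow0\qquad(N\to\infty).$$
If $\Gamma_*=\emptyset$, let $\chi$ be the constant value of $\sigma_*$, and otherwise put $\chi=0$. In the first case, every block outside $\bigcup R_i$ is good and of type $\chi$. A given block lies in $\bigcup R_i$ with probability at most $\sum_{m\ge1}(2m+1)^kC^me^{-c_1\lambda m/4}$. □

**Proof of Proposition 2.** By Jensen's inequality, Lemma 1, (5), and (11),
$$\tfrac12\mathbf Q\,V(\rho(0))\le\frac1{\lambda|\mathbb T|}\log\mathbf Ee^{\lambda(tU[\mathbb T]+V[\mathbb T]/2)}\le|t-1|+o(1).$$
Lemma 4 and (17) give $\mathbf Q(\sqrt{\rho(x)}-\chi)^2\le20\,\mathbf Q\,V(\rho(0))+4e^{-c_2\lambda}$. Denote spatial averages by bars. It follows that
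$$\mathbf Q|\bar\rho-\chi|+\mathbf Q|\overline{\sqrt\rho}-\chi|+\mathbf Q|\overline{U(\rho)}-(1-\chi)|\le\beta(\lambda,t)\tag{19}$$
for all large $N$, where $\beta\to0$ as $(\lambda,t)\to(\infty,1)$.

Consider the convex function
$$P_\lambda(t)=\Psi_\lambda(t,-2t)+t-1=\lim_{N\to\infty}\zeta/\lambda.$$
Suppose it is differentiable at $t$. Then $\overline{U(\rho)}\to P_\lambda'(t)$ in $L_1(\mathbf Q)$ by Chernoff's bound, so $P_\lambda'(t)$ is within $\beta$ of $\{0,1\}$. The gradient of $\Psi_{\lambda,NL}$ at $(t,-2t)$ is $(\mathbf Q\bar\rho,\mathbf Q\overline{\sqrt\rho})$. Its limit points are subgradients of $\Psi_\lambda$, with both coordinates within $2\beta$ of $1-P_\lambda'(t)$.

Let $t_\lambda$ minimize $P_\lambda(t)-t/2$ on $[\frac12,\frac32]$. Proposition 1 and (11) show that $P_\lambda(t)\to(t-1)_+$ uniformly there, so $t_\lambda\to1$. We have $P_\lambda'\le1/2$ to the left of $t_\lambda$ and $P_\lambda'\ge1/2$ to the right. Approach $t_\lambda$ from each side through points of differentiability. Since the subdifferential has a closed graph, this gives the two required subgradients.

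It remains to locate $t_\lambda$. Take $t=1+1/(10\lambda)$. The central limit theorem and Fatou's lemma give
$$\liminf_{\lambda\to\infty}\lambda\,\mathbf EU(\rho(0))\ge\|K\|_2^2/4\ge1/4.$$
By Jensen's inequality, $\zeta\ge1/5$ for large $\lambda$. Thus (12) gives
$$\mathbf Q(\omega\cap D=\emptyset)\le e^{-|D|/10}.\tag{20}$$

We show that phase 0 is too sparse to be compatible with (20). Call $y\in\omega$ *dilute* if $\rho\le\eta$ on $y+[-\frac12,\frac12]^k$, and let $\nu<\infty$ be the intensity of dilute points under $\mathbf Q$. Let $\mathscr F$ be the event that $\rho\le\eta$ on $[-\frac12,\frac12]^k$, and put $Y=\int K\rho$.

Adding a point at the origin changes $\lambda tU[\mathbb T]$ by
$$t-2\lambda t\int\big(\sqrt{\rho+K/\lambda}-\sqrt\rho\big)\le t-t\int\frac{K}{\sqrt{\rho+K/\lambda}}\le t-\big(Y+\|K\|_2^2/\lambda\big)^{-1/2}.$$
Here $e^t\le3$, $e^{-1/\sqrt z}\le24z^2$ for $z>0$, and $Y\le\eta$ on $\mathscr F$. The Mecke formula $\mathbf E\sum_{y\in\omega}f(y,\omega)=\lambda\int\mathbf Ef(y,\omega\cup\{y\})\,dy$ ([21], Theorem 4.1) therefore yields
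$$\nu\le144\lambda\big\{\eta\,\mathbf Q(Y1_{\mathscr F})+\|K\|_2^4/\lambda^2\big\}.$$
On $\mathscr F$, all points contributing to $Y$ are dilute unless a block meeting $[-\frac32,\frac32]^k$ is bad. Hence $\mathbf Q(Y1_{\mathscr F})\le\nu/\lambda+2^k\eta e^{-c_2\lambda}$. As $144\eta<1/2$, we conclude that $\nu=O(1/\lambda)$.

Let $D$ be a grid cube with volume of order $\sqrt\lambda$. If $\chi=0$, then $D$ is empty, or contains a dilute point, or $D^1$ meets a block which is bad or not of type $\chi$. Thus
$$\mathbf Q(\chi=0)\le e^{-|D|/10}+O(|D|/\lambda)=o(1).$$
By (19), the left derivative of $P_\lambda$ at $t$ is at most $\liminf_N\mathbf Q\,\overline{U(\rho)}<1/2$ for large $\lambda$. Therefore $t_\lambda\ge t$. □

**Proof of Theorem 4.** Dilating the data, the model, and the bandwidth by a common factor leaves $\mathscr A_n$ unchanged. We may thus assume $\lambda=1$. By (8) and Proposition 2, for large $\mu$,
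$$\xi_\mu^\pm:=(\mu q_\mu^\pm,\sqrt\mu\,y_\mu^\pm)\in\partial\Psi_1(\gamma(\mu)),\qquad\gamma(\mu):=(t_\mu+\log\mu,\,-2t_\mu\sqrt\mu).$$
Define
$$\kappa(\mu)=t_\mu\,\frac{y_\mu^+-y_\mu^-}{q_\mu^+-q_\mu^-},$$
which tends to one. We claim that $\kappa$ is not eventually constant.

First, $t_\mu$ is locally Lipschitz for large $\mu$. Let $\mu'=\mu e^z$ with $|z|$ small, and put $\Delta=t_{\mu'}-t_\mu$. Then
$$\gamma(\mu')-\gamma(\mu)=\big(\Delta+z,\,-2\sqrt\mu\,(\Delta+O(z))\big).$$
By monotonicity of the subdifferential, this vector has nonnegative inner product with both $\xi^+_{\mu'}-\xi^-_\mu$ and $\xi^-_{\mu'}-\xi^+_\mu$. Dividing by $\mu$ gives $-c'\Delta+O(z)\ge0$ and $c''\Delta+O(z)\ge0$, with $c',c''$ close to one. Hence $|\Delta|\le C|z|$.

It follows that $\gamma$ and $\Psi_1\circ\gamma$ are differentiable at almost every large $\mu$. For every subgradient $\xi$ at $\gamma(\mu)$, the function $\Psi_1\circ\gamma-\langle\xi,\gamma\rangle$ is minimal at $\mu$. Consequently $\langle\xi^+_\mu-\xi^-_\mu,\gamma'(\mu)\rangle=0$ almost everywhere. With $\dot t=\mu\,dt_\mu/d\mu$, this reads
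$$t_\mu(1+\dot t)=\kappa(\mu)(t_\mu+2\dot t).$$
If $\kappa$ were eventually constant, it would equal one, and $(t_\mu-2)\dot t=0$ almost everywhere. Then $t_\mu$ would eventually equal its limit one, contrary to $t_\mu>1$. This proves the claim.

Choose large $\mu_1,\mu_2$ with $\kappa(\mu_1)\ne\kappa(\mu_2)$. For $j=1,2$, put
$$(u_j,a_j)=\gamma(\mu_j),\qquad(q_j,y_j)=\tfrac12(\xi^+_{\mu_j}+\xi^-_{\mu_j}).$$
Then $a_j<0$ and $q_j,y_j>0$. Put $(u_3,a_3)=(0,1)$, and take $(q_3,y_3)\in\partial\Psi_1(0,1)$. Here $q_3\ge0$ by monotonicity, and $y_3\ge\Psi_1(0,1)-\Psi_1(0,0)>0$ by Jensen's inequality. We can therefore choose $v_1,v_2,v_3>0$ with
$$\sum v_ja_jy_j=0,\qquad\sum v_jq_j=1.$$

Let $S$ consist of three disjoint cubes with these volumes. On the $j$th cube set $g=e^{u_j-h}$, $r=a_j/\alpha_*$, and $s=y_j/y_*$. The constant $h$ makes $g$ a density, and $\alpha_*,y_*>0$ make $r$ and $s$ unit vectors in $L_2$. These vectors are orthogonal. For small $\theta_0>0$, the functions
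$$s_\theta=s\cos\theta+r\sin\theta,\qquad|\theta|\le\theta_0,$$
are positive and define a model satisfying Hypotheses 2 and 3.

By (10), $0\in\partial\Lambda_0(\alpha_*)$. Move $(q_1,y_1)$ and $(q_2,y_2)$ along the segments $[\xi^-_{\mu_j},\xi^+_{\mu_j}]$, increasing $v_1q_1$ by $\epsilon$ and decreasing $v_2q_2$ by $\epsilon$. The mass constraint is preserved, while $\sum v_ja_jy_j$ changes by $2\epsilon(\kappa(\mu_2)-\kappa(\mu_1))$. Both signs of $\epsilon$ are allowed, so
$$\partial\Lambda_0(\alpha_*)=[x_-,x_+],\qquad x_-<0<x_+.$$

Thus $\alpha_*>0$ is the unique minimum point, and $\Lambda_0^*(0)=-\Lambda_0(\alpha_*)>0$. Moreover, $\Lambda_0^*(x)\ge\Lambda_0^*(0)+\alpha_*x$, with equality on $[x_-,x_+]$. As $\mathfrak R_0$ misses $(x_-,x_+)$, we get $I(0)\ge\Lambda_0^*(0)+\alpha_*x_+$.

Finally, $\mathscr A_n(\theta)=\mathscr A_n(0)\cos\theta+\mathscr A_n'(0)\sin\theta$, and so
$$\{\mathscr A_n'(0)>0\}\subset\{\hat\theta_n>0\}\subset\{\mathscr A_n'(0)\ge0\}.$$
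By Theorem 1, both outer events have exponent $\Lambda_0^*(0)$. □

**Proof of Theorem 2: Necessity.** If (ii) fails, then either $\lambda=\infty$ and $d\ge2$, or $\lambda<\infty$ and $k\ge2$. Theorems 3 and 4 give examples with the smallest $d$ in each case. To add parameters $\vartheta_i$, multiply $s_\theta(x)$ by $\exp(\sum_i\vartheta_ix_1^i)$ and renormalize. At $\vartheta=0$, the original generating function is the restriction of the new one to a subspace. The new one is therefore also nondifferentiable. □

## 4. Concluding Remarks

Under Hypotheses 1–3, the differentiability assumption in [2] is automatic for a scalar parameter with the usual bandwidths. It can fail as soon as there are two parameters, and the lower bound (3) can then be vacuous. At the boundary bandwidth the assumption is automatic for univariate data and any number of parameters, but it can fail for bivariate data and one parameter. Theorem 1 shows that the loss comes from restricting the infimum to $\mathfrak R_\theta$, since the gradient of the affinity has rate $\Lambda_\theta^*$ in all these cases.

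We have not treated unbounded supports or the regime $nb_n^k\to0$. Theorem 1 concerns the gradient at a fixed parameter, and is not an LDP for $\hat\theta_n$ in general. The model in Theorem 4 is not explicit, because the proof only shows that $\kappa$ is nonconstant. An asymptotic expansion of $t_\lambda$ would help to quantify the gap between the two bounds.
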